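# Gaussian Process regression over discrete probability measures: an exact equivalence between the Wasserstein Squared Exponential kernel and a stationary Euclidean kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Candelieri, Ponti and Archetti proved that, for univariate discrete probability measures, the values of the Euclidean and the Wasserstein Squared Exponential (WSE) kernels can be matched by length-scales depending on the pair of measures. We replace this pairwise identity with an equivalence between the two Gaussian Process models, with constant length-scales. No Euclidean Squared Exponential kernel with input warping or local length-scales equals the WSE kernel. The right counterpart is the stationary exponential kernel on the cumulative weights. We show that a single data-independent linear projection maps it to the WSE kernel, and we determine the reproducing kernel Hilbert space of the latter, with its exact norm. The non-stationarity reduces to one first-order condition on each face of the simplex where an inner weight vanishes. After conditioning near those faces, the two models have identical posteriors. We also obtain an exact sparse factorization of the WSE precision matrix on grids and a sharp lower bound on the smallest eigenvalue for arbitrary datasets. These last three results also hold for a class of multivariate supports.

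## 1 Introduction

### 1.1 Motivation

When the inputs of a Gaussian Process (GP) are probability measures on $m$ common locations, a kernel can compare either their weight vectors or the measures themselves, through the Wasserstein distance. The first choice gives a classical and well-understood model. The second respects the geometry of the support, but much less is known about it.

Candelieri et al. (2022, Theorem 4) connected the two choices. Given an anisotropic Squared Exponential (SE) kernel and two univariate measures, they compute from the optimal transport plan length-scales at which the Wasserstein SE (WSE) kernel takes the same value on that pair. The length-scales change from one pair to the next. Their identity therefore gives no information on the function space, the posterior or the conditioning of a WSE model with fixed hyperparameters. This paper provides a relation that does.

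### 1.2 Related works

Positive definiteness of the univariate WSE kernel follows from the quantile embedding (Kolouri et al., 2016; Bachoc et al., 2017). The second paper also develops increasing-domain asymptotics, under a condition on the smallest eigenvalue of the kernel matrix. De Plaen et al. (2020) address indefiniteness in the multivariate case, and Luo et al. (2026) give covering-based error bounds for kernels built on $\mathcal W_1$. To our knowledge, neither a Sobolev description of the WSE function space nor a Markov property of the WSE model was known.

The Euclidean kernel we use is the covariance of the Ornstein–Uhlenbeck sheet (Ying, 1993). Exact sparse computations for such product kernels on Cartesian grids are well developed (Ding et al., 2019; Chen et al., 2022). They rely on a product structure over the coordinates, which the WSE kernel lacks.

We borrow three general ideas: sparse triangular factors of the precision matrix (Vecchia, 1988), the description of a GP by a differential operator that whitens it (Lindgren et al., 2011), and the power series of the Gaussian kernel (Steinwart et al., 2006). For equally spaced supports, the boundary condition we find has the form of the contact condition of Lieb and Liniger (1963).

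### 1.3 Contributions

- The dependence on the pair cannot be removed by input warping or local length-scales in the Euclidean SE kernel (Theorem 1).
- On grids, the WSE precision matrix has an explicit sparse factorization. Away from certain faces of the simplex, its rows are those of a stationary exponential kernel (Theorem 2 and Corollary 2.1).
- **Main result.** For every univariate support, the WSE kernel is the image of that stationary kernel under one linear projection. Its function space and norm are explicit (Theorem 3).
- For univariate supports with $m\ge3$, no stationary kernel has the same function space or an equivalent Gaussian law (Theorem 4).
- The two GP models have identical posteriors after conditioning near those faces (Theorem 5). Every $q$-separated dataset has smallest WSE eigenvalue at least $cq^{m-1}$, and the exponent is optimal (Theorem 6).

### 1.4 Organization of the paper

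Sec. 2 collects the background. Sec. 3 proves the relations between the kernels, and Sec. 4 applies them to GP regression. Sec. 5 works out the case of three locations. Sec. 6 gives conclusions and limitations.

## 2 Background

### 2.1 Gaussian Process regression

All GPs are centred. A positive semidefinite (PSD) kernel $\kappa$ has a reproducing kernel Hilbert space $\mathcal H_\kappa$, and a kernel matrix $\mathbf K$ on each finite set $X$. We write $\kappa\preceq\kappa'$ if $\kappa'-\kappa$ is PSD. Among PSD kernels, this order is preserved by sums and products. We use two standard facts (Aronszajn, 1950).

- **(A1)** If all kernel matrices are invertible, then $f_X^\top\mathbf K^{-1}f_X$ increases with $X$, and for $f\in\mathcal H_\kappa$ its supremum is $\|f\|_\kappa^2$.
- **(A2)** $\mathcal H_\kappa\subset\mathcal H_{\kappa'}$ if and only if $\kappa\preceq M\kappa'$ for some constant $M$. The inclusion is then continuous.

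We also use the Feldman–Hájek theorem (see Bogachev, 1998).

- **(FH)** If the laws of two GPs with kernels $\kappa,\kappa'$ are not mutually singular, then $\kappa'(x,y)-\kappa(x,y)=\langle B\kappa(\cdot,x),\kappa(\cdot,y)\rangle_\kappa$ for a Hilbert–Schmidt operator $B$ on $\mathcal H_\kappa$.

### 2.2 Wasserstein distance on monotone supports

Let $d=m-1\ge1$. We identify a measure having weights $a_0,\dots,a_d$ with its cumulative weights $x_j=a_0+\dots+a_{j-1}$, $1\le j\le d$. The probability simplex becomes

$$\Sigma=\Sigma_d=\{0\le x_1\le\dots\le x_d\le1\}.$$

A kernel is *stationary* if it depends only on $x-y$, or equivalently on the difference of the weight vectors. For $1\le j<d$, the *inner facet* $F_j$ is $\{x\in\Sigma:x_j=x_{j+1}\}$, the set where $a_j=0$.

A support $\zeta_0=0,\zeta_1,\dots,\zeta_d$ in a Euclidean space, or any translate of it, is *monotone* if its increments $w_j=\zeta_j-\zeta_{j-1}$ are nonzero and $\langle w_j,w_l\rangle\ge0$ for all $j,l$. This includes:

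- every univariate support, listed increasingly, for which the $w_j$ are positive numbers;
- every multivariate support that increases coordinatewise;
- the costs $|t-t'|^p$ on the line, for $1\le p\le2$. These are squared distances along a fractional Brownian motion of index $p/2$, whose increments are nonnegatively correlated.

All supports below are monotone. Put $\theta_j=|w_j|^2$ and

$$Q_x(u)=\sum_{j=1}^d w_j\mathbf 1\{u>x_j\},\qquad 0<u\le1 .$$

This function equals $\zeta_i$ on an interval of length $a_i$. For $i<i'$ and $l<l'$, the cost $C_{il}=|\zeta_i-\zeta_l|^2$ satisfies

$$C_{il'}+C_{i'l}-C_{il}-C_{i'l'}=2\langle\zeta_{i'}-\zeta_i,\zeta_{l'}-\zeta_l\rangle\ge0 .$$

Under this Monge condition the order-preserving transport plan is optimal (Hoffman, 1963). Hence, with the norm of $L^2(0,1)$,

$$\mathcal W_2^2(x,y)=\|Q_x-Q_y\|^2. \tag{1}$$

### 2.3 Wasserstein versus Euclidean distance

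If $\max(x_j,y_j)\le\min(x_{j+1},y_{j+1})$ for all $j<d$, the intervals between $x_j$ and $y_j$ do not overlap, and

$$\|Q_x-Q_y\|^2=\sum_{j=1}^d\theta_j|x_j-y_j|. \tag{2}$$

In particular, (2) holds near every interior point of $\Sigma$. It holds everywhere if the $w_j$ are pairwise orthogonal.

## 3 On the equivalence between Euclidean and Wasserstein kernels

### 3.1 Kernels definition

Given a support $z_0,\dots,z_d$ and constant length-scales $\rho_1,\dots,\rho_d>0$, apply Sec. 2.2 to the rescaled increments $w_j=(z_j-z_{j-1})/(\sqrt2\rho_j)$. Define

$$k_W(x,y)=e^{-\|Q_x-Q_y\|^2},\qquad k_E(x,y)=e^{-\sum_j\theta_j|x_j-y_j|},\qquad \theta_j=\frac{|z_j-z_{j-1}|^2}{2\rho_j^2}. \tag{3}$$

If all $\rho_j$ equal $\rho$, then $k_W$ is the usual WSE kernel $\exp(-\mathcal W_2^2/2\rho^2)$ of the original support. The kernel $k_E$ is stationary. It is also the kernel $k_W$ of a support with orthogonal increments, so every result on monotone supports applies to it.

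We write $\mathcal H_W$ and $\mathcal H_E$ for the two spaces. From now on, $M$ denotes constants depending only on the $w_j$.

**Remark 1.** We attach length-scales to the gaps of the support. Candelieri et al. (2022) attach them to the locations from which mass leaves. With two locations and fixed length-scales, their exponent is proportional to $(x-y)_+/\rho_0^2+(y-x)_+/\rho_1^2$. This is not symmetric unless $\rho_0=\rho_1$, whereas (3) is always a covariance.

We will use the following expansion twice. If $\sum_ic_i=0$, then as $\delta\to0$,

$$\sum_{i,l}c_ic_l\,e^{-\delta|\zeta_i-\zeta_l|^2}=2\delta\Big|\sum_ic_i\zeta_i\Big|^2+O(\delta^2). \tag{4}$$

### 3.2 No equivalence via local length-scales

The usual non-stationary versions of the SE kernel use an input warping $x\mapsto\mu_x\in\mathbb R^n$ (Sampson and Guttorp, 1992) or positive definite length-scale matrices $V_x$ (Paciorek and Schervish, 2006). With $\bar V=(V_x+V_y)/2$, both are covered by

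$$\frac{(\det V_x\det V_y)^{1/4}}{(\det\bar V)^{1/2}}\exp\Big(-\tfrac12(\mu_x-\mu_y)^\top\bar V^{-1}(\mu_x-\mu_y)\Big). \tag{5}$$

**Theorem 1.** *On no nonempty open subset of $\Sigma$ does $k_W$ have the form (5), whatever the finite dimension $n$ and the maps $\mu,V$.*

**Proof.** Let $\Phi(\mu,V)\in L^2(\mathbb R^n)$ be the square root of the density of $\mathcal N(\mu,V/4)$. Then (5) equals $\langle\Phi(\mu_x,V_x),\Phi(\mu_y,V_y)\rangle$. The map $\Phi$ is smooth, and its differential is injective because the Fisher information is positive definite. Convergence of $\Phi$ implies convergence of the parameters. So its image is a finite-dimensional embedded manifold $\mathcal M$.

Suppose the representation holds near an interior point $x$, and let $\gamma(t)\in\mathcal M$ correspond to $x+t\mathbf e_1$. By (2), $\langle\gamma(t),\gamma(t')\rangle=e^{-\theta_1|t-t'|}$ for small $t,t'$. Thus $\gamma$ is continuous, and the Gram matrix of the chords

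$$\frac{\gamma(l\varepsilon)-\gamma((l-1)\varepsilon)}{\sqrt{2\theta_1\varepsilon}},\qquad l=1,\dots,\dim\mathcal M+1,$$

tends to the identity as $\varepsilon\to0$. Their distances from the tangent space at $\gamma(0)$ tend to zero, which contradicts the dimension of that space. QED.

### 3.3 Equivalence via precision matrices

A *grid* is a set $U=\{0=u_0<\dots<u_n=1\}$. Put $\delta_s=u_s-u_{s-1}$, $u_{s-1}^+=u_s$, $1^+=1$ and $X_U=\Sigma\cap U^d$. For the uniform grid, $X_U$ is the set of all histograms of $n$ observations. Every finite dataset lies in some $X_U$.

The *word* of $x\in X_U$ is the sequence $i_s=\#\{j:x_j\le u_{s-1}\}$, $1\le s\le n$, so that $Q_x=\zeta_{i_s}$ on $(u_{s-1},u_s]$. This identifies $X_U$ with all sequences $0\le i_1\le\dots\le i_n\le d$. We set $i_0=0$ and write $(i'_s)$ for the word of $y$.

For each $s$, choose vectors $\psi^s_0,\dots,\psi^s_d$ with $\langle\psi^s_i,\psi^s_l\rangle=e^{-\delta_s|\zeta_i-\zeta_l|^2}$. They are linearly independent, since the $\zeta_i$ are distinct and the Gaussian kernel is strictly positive definite. For $i\le l$, let $\nu^s_{il}$ be $\psi^s_l$ minus its orthogonal projection on the span of $\psi^s_i,\dots,\psi^s_{l-1}$. Write

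$$\nu^s_{il}=\sum_h b^s_{il}(h)\,\psi^s_h,$$

where $b^s_{il}(l)=1$ and $b^s_{il}(h)=0$ for $h\notin[i,l]$. Define a matrix $\mathbf L$ and a diagonal matrix $\mathbf D$ on $X_U$ by

$$L_{xy}=\prod_{s=1}^n b^s_{i_{s-1}i_s}(i'_s),\qquad D_x=\prod_{s=1}^n\|\nu^s_{i_{s-1}i_s}\|^2>0. \tag{6}$$

**Theorem 2.** *The WSE kernel matrix on $X_U$ is invertible, and*

$$\mathbf K_W^{-1}=\mathbf L^\top\mathbf D^{-1}\mathbf L .$$

*The matrix $\mathbf L$ is triangular with unit diagonal. If $L_{xy}\ne0$, then $y_j\in\{x_j,x_j^+\}$ for every $j$, so each row has at most $2^d$ nonzero entries.*

**Proof.** Put $\Psi_x=\bigotimes_s\psi^s_{i_s}$ and $N_x=\bigotimes_s\nu^s_{i_{s-1}i_s}$. By (3), $\langle\Psi_x,\Psi_y\rangle=k_W(x,y)$.

Expanding $N_x$ gives tensors indexed by sequences with $i_{s-1}\le h_s\le i_s$. Each of these sequences is a word, because $h_s\le i_s\le h_{s+1}$. Hence $N_x=\sum_yL_{xy}\Psi_y$.

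If $x\ne y$, let $s$ be the first position where their words differ. The $s$-th factors of $N_x$ and $N_y$ are different vectors of the Gram–Schmidt sequence starting at $i_{s-1}=i'_{s-1}$. So $N_x\perp N_y$, and $\mathbf L\mathbf K_W\mathbf L^\top=\mathbf D$.

We have $L_{xx}=1$, and $L_{xy}\neq0$ requires $i_{s-1}\le i'_s\le i_s$ for all $s$. Thus $\mathbf L$ is triangular in the lexicographic order of words, and the formula follows. The same inequalities show that the word of $y$ reaches level $j$ no earlier than that of $x$, and at most one position later. This is the last claim. QED.

Call $x\in X_U$ *simple* if $x_1<\dots<x_r<1=x_{r+1}=\dots=x_d$ for some $0\le r\le d$. Equivalently, $i_s-i_{s-1}\le1$ for all $s$. We have $\nu^s_{ii}=\psi^s_i$ and $\nu^s_{j-1,j}=\psi^s_j-e^{-\theta_j\delta_s}\psi^s_{j-1}$. Therefore, for simple $x$ and $\eta_j=x_j^+-x_j$,

$$(\mathbf Lf)_x=\sum_{S\subset\{1,\dots,r\}}\prod_{j\in S}\big(-e^{-\theta_j\eta_j}\big)\,f\Big(x+\sum_{j\in S}\eta_j\mathbf e_j\Big),\qquad D_x=\prod_{j\le r}\big(1-e^{-2\theta_j\eta_j}\big). \tag{7}$$

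These expressions depend on the support only through the $\theta_j$.

Call $y\in X_U$ *spread* if each open interval $(y_j,y_{j+1})$, $1\le j<d$, contains a point of $U$.

**Corollary 2.1.** *On $X_U$, the rows of $\mathbf K_W^{-1}$ and $\mathbf K_E^{-1}$ indexed by spread points are equal.*

**Proof.** Row $y$ of the precision matrix is $\sum_xL_{xy}D_x^{-1}L_{x\,\cdot}$. If $x$ is not simple, then $x_j=x_{j+1}$ for some $j$. In that case $L_{xy}\ne0$ forces $y_j,y_{j+1}\in\{x_j,x_j^+\}$, so $y$ is not spread. For spread $y$, only simple $x$ contribute, and by (7) they contribute equally for the two kernels. QED.

### 3.4 Equivalence via a boundary condition

The kernel $e^{-\theta|t-t'|}$ on $[0,1]$ has space $H^1(0,1)$. Hence $\mathcal H_E$ consists of the restrictions to $\Sigma$ of the functions in $H^1(0,1)^{\otimes d}$. Its norm is equivalent to the quotient norm of

$$\|f\|_{\rm mix}^2=\sum_{S\subset\{1,\dots,d\}}\|\partial_Sf\|^2_{L^2([0,1]^d)},\qquad \partial_S=\prod_{j\in S}\partial_j .$$

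Smooth functions are dense, and multiplication by a smooth function is bounded.

For almost every $x_S=(x_j)_{j\in S}$, the derivative $\partial_Sf$ belongs to the analogous space in the other variables. It is therefore continuous in them, and

$$\int\sup_{x_{S^c}}|\partial_Sf|^2\,dx_S\le M\|f\|_{\rm mix}^2 .$$

This defines all the traces below. They depend only on $f|_\Sigma$, and they are bounded maps from $\mathcal H_E$ to $L^2$.

Let $\mathcal L=\bigoplus_{r=0}^dL^2(\Sigma_r)$, with $L^2(\Sigma_0)=\mathbb R$. Define the bounded operator $\Lambda=(\Lambda_r)_r:\mathcal H_E\to\mathcal L$ by

$$(\Lambda_rf)(t)=\Big[\prod_{j=1}^r\frac{\theta_j-\partial_j}{\sqrt{2\theta_j}}\,f\Big](t_1,\dots,t_r,1,\dots,1). \tag{8}$$

For a univariate support, let $\mathcal H_{\rm bc}$ be the closed subspace of those $f\in\mathcal H_E$ for which

$$\frac{\partial_{j+1}f}{w_{j+1}}-\frac{\partial_jf}{w_j}=(w_j+w_{j+1})f\quad\text{a.e. on }F_j,\qquad 1\le j<d. \tag{9}$$

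Four lemmas lead to the main theorem.

**Lemma 1.** *$\mathcal H_W\subset\mathcal H_E$, with equality if the $w_j$ are linearly independent. For a univariate support, $\mathcal H_W\subset\mathcal H_{\rm bc}$.*

**Proof.** On $\Sigma$, the function $\|Q_x\|^2=\sum_j(|\zeta_j|^2-|\zeta_{j-1}|^2)(1-x_j)$ is affine. So multiplication by $\omega(x)=e^{-\|Q_x\|^2}$ is an automorphism of $\mathcal H_E$. We have

$$k_W(x,y)=\omega(x)\,\omega(y)\,e^{2P(x,y)},\qquad P(x,y)=\langle Q_x,Q_y\rangle .$$

The elements of $\mathcal H_P$ have the form $\sum_j\int_{x_j}^1\langle g(u),w_j\rangle du$ with $g\in L^2$. They belong to $\mathcal H_E$, as do the constants. By (A2), $P\preceq Mk_E$ and $1\preceq Mk_E$.

For $n\ge1$, the inequality $\frac{2n\theta}{n^2\theta^2+\xi^2}\le n\frac{2\theta}{\theta^2+\xi^2}$ between spectral densities gives $k_E^n\preceq n^dk_E$. Therefore

$$e^{2P}\preceq\Big(M+\sum_{n\ge1}\frac{(2M)^nn^d}{n!}\Big)k_E,$$

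which proves the first inclusion.

If the $w_j$ are independent, their Gram matrix dominates $\varepsilon\operatorname{diag}(\theta_j)$ for some $\varepsilon>0$. Then $P\succeq\varepsilon P_0$, where $2P_0(x,y)=\sum_j\theta_j(2-x_j-y_j-|x_j-y_j|)$. Hence $e^{2P}\succeq e^{2\varepsilon P_0}$. Up to a smooth positive factor in each argument, the last kernel is $k_E^\varepsilon$, whose space is $\mathcal H_E$ as a set. This gives equality.

For a univariate support, $k_W(x,y)=\omega(y)\prod_jg_j(x_j)$, where

$$g_j(t)=\exp\Big(-(\zeta_j^2-\zeta_{j-1}^2)(1-t)+2w_j\int_t^1Q_y\Big),\qquad \frac{g_j'}{w_jg_j}=\zeta_j+\zeta_{j-1}-2Q_y .$$

Subtracting the last identity for $j$ from the one for $j+1$ gives $w_j+w_{j+1}$. Thus $k_W(\cdot,y)$ satisfies (9). These functions span a dense subspace of $\mathcal H_W$, and the inclusion in $\mathcal H_E$ is continuous. QED.

Let $\Lambda_W$ denote $\Lambda$ as an operator on $\mathcal H_W$, and $\Lambda_E$ the same on $\mathcal H_E$.

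**Lemma 2.** *$\Lambda_W\Lambda_W^*$ and $\Lambda_E\Lambda_E^*$ are both the identity of $\mathcal L$.*

**Proof.** It suffices to treat $\Lambda_W$, of which $\Lambda_E$ is a special case. For a simple $x\in X_U$ with $r$ coordinates below 1, define $\phi_x\in L^2(\Sigma_r)$ by

$$\phi_x(t)=D_x^{-1/2}\prod_{j\le r}\sqrt{2\theta_j}\,e^{-\theta_j(t_j-x_j)}\mathbf 1\{x_j<t_j<x_j^+\}.$$

For a fixed grid, these vectors are orthonormal in $\mathcal L$. Apply the identity $\int_0^\eta e^{-\theta t}(\theta g-g')\,dt=g(0)-e^{-\theta\eta}g(\eta)$ in each variable. By (7),

$$\langle\Lambda f,\phi_x\rangle=(\mathbf Lf)_x/\sqrt{D_x}, \tag{10}$$

first for smooth $f$ and then, by density, for all $f\in\mathcal H_E$.

Let $\Pi_U$ be the projection on the span of the $\phi_x$. For $f\in\mathcal H_W$, Theorem 2 gives

$$f_{X_U}^\top\mathbf K_W^{-1}f_{X_U}=\|\Pi_U\Lambda f\|^2+R_U(f),\qquad R_U(f)=\sum_{x\text{ not simple}}\frac{(\mathbf Lf)_x^2}{D_x}. \tag{11}$$

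Take limits along the grids, directed by inclusion, so that the mesh $\delta=\max_s\delta_s$ tends to zero. By (A1), the left side tends to $\|f\|_W^2$. The supports of the $\phi_x$ cover each $\Sigma_r$ up to measure $O(\delta)$, and each $\phi_x$ is constant on its support up to a factor $1+O(\delta)$. So $\Pi_Ug\to g$ for continuous $g$, and hence for all $g\in\mathcal L$. It follows that $\|\Lambda f\|\le\|f\|_W$.

By (10), $\Lambda_W^*\phi_x=D_x^{-1/2}\sum_yL_{xy}k_W(\cdot,y)$, which is a unit vector by Theorem 2. Since $\Lambda_W$ is a contraction, $\Lambda_W\Lambda_W^*\phi_x=\phi_x$. The $\phi_x$ of all grids span a dense subspace of $\mathcal L$. QED.

**Lemma 3.** *For a univariate support, $\Lambda_W$ is unitary.*

**Proof.** By Lemma 2 and (11), we must show that $R_U(f)\to0$ for all $f\in\mathcal H_W$. The seminorms $R_U^{1/2}$ are bounded by $\|\cdot\|_W$. So we may take $f=k_W(\cdot,y)$ and grids with $y\in X_U$. Then $(\mathbf Lf)_x=\langle N_x,\Psi_y\rangle$, and

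$$\frac{(\mathbf Lf)_x^2}{D_x}=\prod_sp_s(i_{s-1},i_s),\qquad p_s(i,l)=\frac{\langle\nu^s_{il},\psi^s_{i'_s}\rangle^2}{\|\nu^s_{il}\|^2}.$$

For fixed $i$, the vectors $\nu^s_{il}$ are orthogonal. Bessel's inequality gives $\sum_{l\ge i}p_s(i,l)\le1$ and, for $i\le d-2$,

$$\sum_{l\ge i+2}p_s(i,l)\le\operatorname{dist}^2\big(\psi^s_{i'_s},\operatorname{span}(\psi^s_i,\psi^s_{i+1})\big).$$

On the line, every $\zeta_h$ is an affine combination of $\zeta_i$ and $\zeta_{i+1}$. By (4), the squared distance is therefore at most $M\delta_s^2$.

A word that is not simple has $i_s\ge i_{s-1}+2$ for some $s$. Fix $s$ and sum over such words, from the last letter to the first. Position $s$ contributes at most $M\delta_s^2$, and every other position at most 1. Hence $R_U(f)\le M\sum_s\delta_s^2\le M\delta$. QED.

**Lemma 4.** *For a univariate support, $\Lambda$ is injective on $\mathcal H_{\rm bc}$.*

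**Proof.** Let $f\in\mathcal H_{\rm bc}$ with $\Lambda f=0$, and put $f_r=\prod_{j\le r}(\theta_j-\partial_j)f$. Then $f_d=0$ a.e. on $\Sigma$. We show that $f_{r+1}=0$ implies $f_r=0$, which leads to $f=f_0=0$.

For $t\in\Sigma_r$, consider $g=f_r(t,\cdot)$ on the convex slice $\{t_r\le x_{r+1}\le\dots\le x_d\le1\}$, with $t_0=0$. For almost every $t$:

- $g$ has finite mixed Sobolev norm, and $\partial_{r+1}g=\theta_{r+1}g$.
- $g(1,\dots,1)=0$, because $\Lambda_rf=0$.
- $g$ satisfies (9) for $r<j<d$. Indeed, $\partial_1,\dots,\partial_r$ are tangential to $F_j$. They commute with the traces in (9) for smooth functions, and hence in the sense of distributions for all of $\mathcal H_E$, by the trace bound.

Suppose that $\partial_jg=c_jg$ on the slice, for a constant $c_j$ and some $r<j<d$. By (9), $\partial_{j+1}g=c_{j+1}g$ on $F_j$, where

$$c_{j+1}=w_{j+1}\big(c_j/w_j+w_j+w_{j+1}\big).$$

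The function $e^{-c_jx_j}(\partial_{j+1}g-c_{j+1}g)$ does not depend on $x_j$, and it vanishes at $x_j=x_{j+1}$. So it vanishes on the slice.

By induction, $g$ is a constant multiple of $\exp(\sum_{j>r}c_jx_j)$. Its value at $(1,\dots,1)$ shows that $g=0$. QED.

**Theorem 3 (main result).** *Fix a univariate support. Let the stationary Euclidean kernel $k_E$ and the WSE kernel $k_W$ correspond through the one-to-one relation $\theta_j=(z_j-z_{j-1})^2/2\rho_j^2$ between their constant hyperparameters.*

*(a) $\mathcal H_W$ is exactly the set of $f\in\mathcal H_E$ satisfying (9), and*

$$\|f\|_W^2=f(1,\dots,1)^2+\sum_{r=1}^d\int_{\Sigma_r}\Big|\Big[\prod_{j=1}^r\frac{\theta_j-\partial_j}{\sqrt{2\theta_j}}\,f\Big](t,1,\dots,1)\Big|^2dt .$$

*(b) For each $f\in\mathcal H_E$, there is exactly one $Tf\in\mathcal H_E$ satisfying (9) and $\Lambda Tf=\Lambda f$. The map $T$ is a bounded linear projection of $\mathcal H_E$ onto $\mathcal H_W$.*

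*(c) Applying $T$ to both arguments of $k_E$ gives $k_W$. Precisely, for every orthonormal basis $(f_n)$ of $\mathcal H_E$,*

$$k_E(x,y)=\sum_nf_n(x)f_n(y),\qquad k_W(x,y)=\sum_nTf_n(x)\,Tf_n(y).$$

*Thus, for independent standard normal $\xi_n$, the map $T$ turns the stationary GP $\sum_n\xi_nf_n$ into the WSE GP $\sum_n\xi_nTf_n$.*

**Proof.** Lemma 1 gives $\mathcal H_W\subset\mathcal H_{\rm bc}$. Conversely, if $f\in\mathcal H_{\rm bc}$, Lemma 3 provides $g\in\mathcal H_W$ with $\Lambda g=\Lambda f$, and Lemma 4 gives $f=g$. The norm formula is Lemma 3. This proves (a).

It follows that $T=\Lambda_W^{-1}\Lambda_E$ is the unique solution in (b), and that it fixes $\mathcal H_W$.

Regard $T$ as a map from $\mathcal H_E$ to $\mathcal H_W$. Lemmas 2 and 3 give $TT^*=I$. By Parseval's identity,

$$\sum_nTf_n(x)\,Tf_n(y)=\langle T^*k_W(\cdot,x),T^*k_W(\cdot,y)\rangle_E=k_W(x,y).$$

The expansion of $k_E$ is the same computation without $T$. QED.

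**Remark 2.** The kernel $k_E$ is an average of anisotropic stationary SE kernels on the cumulative weights. For a standard normal $\xi$ and $\ell=|\xi|/\theta$, a classical identity gives $\mathbb E\,e^{-t^2/2\ell^2}=e^{-\theta|t|}$. Theorem 3 therefore passes from SE to WSE in two steps: average over the length-scales, then apply $T$. Neither step depends on the pair of measures or needs a transport plan.

### 3.5 The non-stationarity cannot be removed

**Theorem 4.** *(a) Some stationary kernel has $\mathcal H_W$ as its function space if and only if the $w_j$ are linearly independent.*

*(b) Unless the $w_j$ are pairwise orthogonal, in which case $k_W=k_E$, the law of the WSE GP is singular with respect to that of every stationary GP on $\Sigma$.*

**Proof.** Let $v^i\in\Sigma$ have coordinates $v^i_j=\mathbf 1\{j>i\}$. Given $\beta\in\mathbb R^d\setminus\{0\}$, choose $c_0,\dots,c_d$ with $\sum_ic_i=0$ and $\sum_{i\ge j}c_i=\beta_j$. Then $\sum_ic_i\zeta_i=\sum_j\beta_jw_j$. Consider the functionals

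$$J_{x,\varepsilon}(f)=\varepsilon^{-1/2}\sum_ic_if(x+\varepsilon v^i).$$

Under a stationary kernel, their variance does not depend on $x$. Under $k_W$, we have $k_W(\varepsilon v^i,\varepsilon v^l)=e^{-\varepsilon|\zeta_i-\zeta_l|^2}$. By (4) and (2), the variance tends, as $\varepsilon\to0$, to

$$2\Big|\sum_j\beta_jw_j\Big|^2\ \text{ at }x=0,\qquad 2\sum_j\theta_j\beta_j^2\ \text{ at an interior }x. \tag{12}$$

(a) If the $w_j$ are dependent, we can make the first limit zero while the second is positive. No stationary $\kappa$ then satisfies $c\kappa\preceq k_W\preceq c'\kappa$ with $c,c'>0$, and (A2) applies. The converse is in Lemma 1.

(b) Take $\beta=(1,\dots,1)$, for which the two limits differ. The representers of $J_{x,\varepsilon}$ in $\mathcal H_W$ are bounded. They tend weakly to zero, because each $k_W(\cdot,y)$ is Lipschitz. If the law of a stationary GP were not singular, (FH) and the compactness of $B$ would give it the same limits (12). This contradicts stationarity. QED.

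## 4 Gaussian Process regression over discrete probability measures

Although the two priors are in general mutually singular, observations near the inner facets remove the difference between them.

**Theorem 5.** *(a) Let $A\subset X_U$ contain every point that is not spread. Given arbitrary noise-free observations on $A$, the GPs with kernels $k_W$ and $k_E$ have the same posterior law on $X_U$.*

*(b) Let $A\subset\Sigma$ contain a neighbourhood of the inner facets. Given the values on $A$, the two GPs have the same posterior covariance on $\Sigma$. At each point, their posterior means are mean-square limits of the same linear combinations of the observations.*

**Proof.** (a) Let $\mathbf J$ be the precision matrix on $X_U$, and let $A'=X_U\setminus A$. The posterior on $A'$ has covariance $\mathbf J_{A'A'}^{-1}$ and mean $-\mathbf J_{A'A'}^{-1}\mathbf J_{A'A}f_A$. Only rows indexed by spread points appear, so Corollary 2.1 applies.

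(b) By compactness, for some $\eta>0$ the set $A$ contains all points having a gap $x_{j+1}-x_j\le\eta$. Fix two query points. Choose increasing grids $U_n$, of mesh at most $\eta$, that contain their coordinates and make $\bigcup_n(A\cap X_{U_n})$ dense in $A$. Part (a) applies to each $A\cap X_{U_n}$. Both GPs are mean-square continuous, so the conditional means and covariances converge to those given $A$. QED.

Theorem 2 also gives the noise-free log-likelihood of observations $f$ on $X_U$:

$$-\frac12\sum_{x\in X_U}\Big[\frac{(\mathbf Lf)_x^2}{D_x}+\log(2\pi D_x)\Big].$$

At most $d$ factors in (6) differ from 1 for each nonzero entry. For fixed $m$, the likelihood can therefore be evaluated in time linear in the size of the dataset.

The next result concerns arbitrary datasets, including those on the boundary of the simplex.

**Theorem 6.** *There is $c>0$, depending only on the $w_j$, with the following property. If $0<q\le1$ and distinct points of a finite set $X\subset\Sigma$ satisfy $\|x-y\|_\infty\ge q$, then*

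$$\lambda_{\min}(\mathbf K_W)\ge c\,q^{\,m-1}.$$

*The exponent cannot be lowered.*

**Proof.** We first reduce to the univariate case. Split each $w_j$ into its component along $\zeta_d$, which is positive, and the orthogonal remainder. Then $\mathbf K_W$ is the entrywise product $\mathbf K'\odot\mathbf K''$, where $\mathbf K'$ is a univariate WSE matrix and $\mathbf K''$ is PSD with unit diagonal. The matrix $(\mathbf K'-\lambda_{\min}(\mathbf K')\mathbf I)\odot\mathbf K''$ is PSD, so $\lambda_{\min}(\mathbf K_W)\ge\lambda_{\min}(\mathbf K')$.

Now let the support be univariate. Put $w_*=\min_jw_j$, and define $\varepsilon>0$ by $32\,\zeta_d\,d^2\varepsilon^2=w_*$. Then $d\varepsilon<1/4$.

Fix $y\in X$. Its $d-1$ gaps $y_{j+1}-y_j$ miss one of the $d$ intervals $(q\varepsilon^{l+1},q\varepsilon^l]$, $0\le l<d$. So, for some $h\in[q\varepsilon^{d-1},q]$, each gap is either at most $\varepsilon h$ or greater than $h$. Join the indices linked by small gaps into blocks, and let $\bar y_j$ be the smallest coordinate in the block of $j$. Then $|y_j-\bar y_j|\le d\varepsilon h$, and $\bar y_{j+1}-\bar y_j$ is either zero or greater than $h$.

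Take a smooth $\chi$ equal to 1 on $(-\infty,1/2]$ and to 0 on $[1,\infty)$. On the cube $[0,1]^d$, set

$$g_y(x)=\chi\Big(\frac{16}{w_*h^2}\sum_jw_j(x_j-\bar y_j)^2\Big),\qquad f_y=\frac{\omega\,g_y}{\omega(y)},$$

where $\omega$ is the function of Lemma 1, extended as the exponential of an affine function.

The choice of $\varepsilon$ gives $f_y(y)=1$. On the support of $g_y$ we have $\|x-\bar y\|_\infty\le h/4$, and hence $\|x-y\|_\infty<q/2$. The supports for different $y\in X$ are therefore disjoint.

On the support of $g_y$, the equality $x_j=x_{j+1}$ forces $\bar y_j=\bar y_{j+1}$, and then $\partial_jg_y/w_j=\partial_{j+1}g_y/w_{j+1}$. Since $\omega=k_W(\cdot,(1,\dots,1))$ satisfies (9), so does $f_y$.

Finally, $|\partial_Sf_y|\le Mh^{-|S|}$ and the support has volume at most $h^d$. Thus $\|f_y\|_{\rm mix}^2\le Mq^{-d}$.

For $\mathbf v\in\mathbb R^X$, let $f=\sum_yv_yf_y$, so that $f_X=\mathbf v$. By (A1), Theorem 3(a) and the disjointness of the supports,

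$$\mathbf v^\top\mathbf K_W^{-1}\mathbf v\le\|f\|_W^2=\|\Lambda f\|^2\le M\|f\|_{\rm mix}^2\le M'q^{-d}|\mathbf v|^2 .$$

This proves the bound.

For sharpness, on any monotone support, take the $2^d$ corners of a small cube of side $q$ at an interior point. By (2), $\mathbf K_W$ is a Kronecker product of $2\times2$ matrices. Its smallest eigenvalue is $\prod_j(1-e^{-\theta_jq})\le q^d\prod_j\theta_j$. QED.

**Remark 3.** The Euclidean SE kernel admits no bound of this kind with any exponent. On $n+1$ collinear points with spacing $q$, the $n$-th finite difference shows that $\lambda_{\min}=O(q^{2n})$. Theorem 6 does not conflict with the numerical failures that Candelieri et al. (2022) report for their anisotropic kernel, which differs from (3) as explained in Remark 1.

## 5 A worked example

Take a univariate support with $m=3$. The only inner facet is $x_1=x_2$, where the middle weight vanishes. The defect in (9) is

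$$\mathcal Bf(u)=\Big[\frac{\partial_2f}{w_2}-\frac{\partial_1f}{w_1}-\zeta_2f\Big](u,u).$$

The projection of Theorem 3 is

$$Tf(x)=f(x)+w_2\,e^{-\theta_1(x_2-x_1)}\int_{x_2}^1e^{-\zeta_2^2(u-x_2)}\,\mathcal Bf(u)\,du .$$

Indeed, the added term is annihilated by $\theta_1-\partial_1$ and vanishes at $x_2=1$, so $\Lambda Tf=\Lambda f$. Differentiation shows that its defect is $-\mathcal Bf$.

To illustrate Theorem 5, take $U=\{0,\frac12,1\}$ and $p_j=e^{-\theta_j/2}$. Among the six points of $X_U$, only $(0,1)$, the unit mass at the middle location, is spread. Given the other five values, both models predict it with mean

$$p_1f(\tfrac12,1)+p_2f(0,\tfrac12)-p_1p_2f(\tfrac12,\tfrac12)$$

and variance $(1-p_1^2)(1-p_2^2)$.

## 6 Conclusions

For univariate discrete measures, the WSE model is a fixed linear image of a stationary Euclidean model, and its non-stationarity is the boundary condition (9). This turns the pairwise relation of Candelieri et al. (2022) into a relation between function spaces, priors and posteriors. The Euclidean SE kernel has to give way to its scale mixture $k_E$, and Theorem 1 shows that warping or local length-scales cannot avoid this.

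There are three limitations. Theorem 3 concerns the quadratic cost on the line, while the other theorems cover all monotone supports. General multivariate supports, on which the WSE kernel need not be PSD, are not treated. The constant in Theorem 6 depends on $m$ and on the length-scales, and we have not optimized it.

## References

- Aronszajn N (1950) Theory of reproducing kernels. *Trans Amer Math Soc* 68:337–404.
- Bachoc F, Gamboa F, Loubes JM, Venet N (2017) A Gaussian process regression model for distribution inputs. arXiv:1701.09055.
- Bogachev VI (1998) *Gaussian Measures*. American Mathematical Society.
- Candelieri A, Ponti A, Archetti F (2022) Gaussian Process regression over discrete probability measures: on the non-stationarity relation between Euclidean and Wasserstein Squared Exponential Kernels. arXiv:2212.01310.
- Chen H, Ding L, Tuo R (2022) Kernel packet: an exact and scalable algorithm for Gaussian process regression with Matérn correlations. arXiv:2203.03116.
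- De Plaen H, Fanuel M, Suykens JAK (2020) Wasserstein exponential kernels. arXiv:2002.01878.
- Ding L, Mak S, Wu CFJ (2019) BdryGP: a new Gaussian process model for incorporating boundary information. arXiv:1908.08868.
- Hoffman AJ (1963) On simple linear programming problems. *Proc Sympos Pure Math* 7:317–327.
- Kolouri S, Zou Y, Rohde GK (2016) Sliced Wasserstein kernels for probability distributions. *Proc CVPR*; arXiv:1511.03198.
- Lieb EH, Liniger W (1963) Exact analysis of an interacting Bose gas. I. *Phys Rev* 130:1605–1616.
- Lindgren F, Rue H, Lindström J (2011) An explicit link between Gaussian fields and Gaussian Markov random fields. *J R Stat Soc B* 73:423–498.
- Luo H, Li XS, Liu Y, Noack M, Qiang J, Risser MD (2026) Wasserstein-type Gaussian process regressions for input measurement uncertainty. arXiv:2603.17271.
- Paciorek CJ, Schervish MJ (2006) Spatial modelling using a new class of nonstationary covariance functions. *Environmetrics* 17:483–506.
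- Sampson PD, Guttorp P (1992) Nonparametric estimation of nonstationary spatial covariance structure. *J Amer Statist Assoc* 87:108–119.
- Steinwart I, Hush D, Scovel C (2006) An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels. *IEEE Trans Inform Theory* 52:4635–4643.
- Vecchia AV (1988) Estimation and model identification for continuous spatial processes. *J R Stat Soc B* 50:297–312.
- Ying Z (1993) Maximum likelihood estimation of parameters under a spatial sampling scheme. *Ann Statist* 21:1567–1590.
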